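# PATHOLOGY ON GAME TREES IS UNDECIDABLE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A game tree is pathological if ever deeper search with a fallible evaluation function ends in random guessing. Since Nau exhibited such trees, much work has gone into saying which trees they are. We show that no algorithm can answer this question. We use Nau's model of independent evaluation errors, on trees with constant branching factor and finitely many types of node. For almost every error distribution that is no worse than chance, either minimaxing is pathological on every such tree, or it is undecidable whether minimaxing tends to guessing or to perfect play. For binary trees and two-valued evaluations, the second case covers every positive error rate below $(3-\sqrt5)/2$. For randomly generated trees with hidden types, the same question about the best possible use of the tip evaluations is undecidable for every informative error distribution with full support.

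## I INTRODUCTION

A program that cannot see to the end of a game usually searches to a fixed depth, scores the tips with an evaluation function, and backs up the scores by minimaxing. Nau [11] and Beal [5] discovered that greater depth can make this procedure worse. Nau proved that the decision becomes random on a family of regular trees $G(m,n)$, each built from four types of node. He expected his theorem to extend to many irregular trees, and believed that in games such as chess other factors overcome the tendency.

Later work has tried to draw the line between the two kinds of game. A large branching factor causes pathology [13], as does independence of the terminal values in many settings [1, 17]. Early terminal positions [17] and similarity between siblings [12] can prevent it. Schrüfer [18] gave conditions for a family of homogeneous random trees, and Lorenz and Monien [8] treated a fixed finite tree with small error rates. Nau et al. [14] weighed several factors experimentally. Recent papers consider Monte Carlo tree search [15] and games with random edge payoffs [2]. As far as we know, none of this work asks whether a general criterion can exist.

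We prove that no computable criterion exists, even if the only change to Nau's setting is to allow any finite number of types in place of four. The quality of the decision, as a function of depth, can be made to follow the output of an arbitrary computer program. The construction does not depend on an exact choice of the error distribution.

Robust simulation of machines by analytic maps is known [6], and value iteration is known to simulate counter programs for a bounded time [4]. Here we have only the monotone operations $xy$ and $x+y-xy$, and the simulation must run forever on probabilities that are not known exactly. We borrow the double-line treatment of negation from von Neumann [19] and signal restoration from Moore and Shannon [10]. Our main device is to store each counter in the size of an exceedingly small error probability. The counter is read by timing how long that error takes to become large.

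Section II describes the model and Section III states the results. Sections IV–VI contain the proofs, and Section VII has concluding remarks.

## II THE MATHEMATICAL MODEL

Fix a branching factor $b\ge2$. A *table* is a finite list of types. Each type has a player (Max or Min), a sign ("+" or "−"), and a list of $b$ successor types belonging to the other player. A max type is "+" exactly when some successor is "+". A min type is "+" exactly when all its successors are "+".

The root is a max type with exactly one "+" successor. Unfolding the table gives an infinite game tree $G$. Any truncation of $G$, with its leaves paid according to their signs, is a finite game whose true values are the signs.

As in [11], the evaluation function takes values in $\{0,\dots,r\}$, independently at different nodes, even nodes of the same type. It has distribution $f$ on "+" nodes and $h(x)=f(r-x)$ on "−" nodes. We assume throughout that the *probability vector* $P=(f(0),\dots,f(r))$ has positive entries.

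Let $D(G,P,d)$ be the probability that a depth $d$ minimax search, breaking ties uniformly, chooses the "+" child of the root. The tree is *pathological* if $D\to1/b$ as $d\to\infty$, and *reliable* if $D\to1$.

Let $w\in(0,1)$ solve $w^b+w=1$. For $1\le j\le r$ put
$$a_j=f(j)+\dots+f(r),\qquad c_j=h(j)+\dots+h(r).$$
Almost every $P$ has all these numbers different from $w$. Call such a vector

- *sharp* if $c_j<w<a_j$ for some $j$;
- *blunt* if, for every $j$, $a_j$ and $c_j$ lie on the same side of $w$.

Almost every vector that is no worse than chance, meaning that $a_j\ge c_j$ for all $j$, is sharp or blunt. If $r=1$ and the error rate is $\epsilon\le1/2$, then $P$ is sharp for $\epsilon<1-w$ and blunt for $\epsilon>1-w$.

In a *random table*, each node draws its list of successors independently from a rational distribution depending on its type. Every possible list must agree with the node's sign, and the root's "+" child is in a uniformly random position. The player knows the table and $P$, and sees the evaluations and positions of the nodes at depth $d$, but sees no types. Let $D^*(G,P,d)$ be the largest probability of a correct decision that any rule can achieve from this information.

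Finally, a *program* has finitely many nonnegative counters, each equal to 0 or 1 at step 1. At step $q$ it outputs a symbol $\omega_q$ and changes each counter by $-1$, $0$ or $1$. The output and the changes depend only on which counters are zero. Using one extra counter to mark each instruction, programs can execute Minsky's counter machines, whose halting problem is undecidable [9].

## III RESULTS

The blunt case follows from the argument of [13]. We include it to complete the picture.

**Proposition 1.** If $P$ is blunt, then minimaxing is pathological on every table.

Our main result concerns the sharp case.

**Theorem 1.** Let $P$ be sharp. There is an algorithm which, given a program with outputs in $\{0,1/b,1\}$, constructs a table $G$ and a computable sequence of depths $d_1<d_2<\cdots$ such that
$$|D(G,P,d)-\omega_q|\le2^{-q}$$
for $d=d_q$, and for all $d\in[d_q,d_{q+1}]$ whenever $\omega_{q+1}=\omega_q$. The same table works for every probability vector in a neighborhood of $P$.

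Replacing minimaxing by a better backup rule does not remove the difficulty.

**Theorem 2.** Let $P$ be any probability vector with positive entries and $f\ne h$. Then the conclusion of Theorem 1 holds for $D^*$, with random tables, for programs with outputs in $\{1/b,1\}$.

**Corollary 1.** Fix $b\ge 2$ and a sharp $P$.

(a) No algorithm distinguishes pathological tables from reliable ones, even when promised that its input is one or the other. Neither class is recursively enumerable.

(b) No computable function of the number of types bounds the last depth at which $D\ge0.99$ on a pathological table.

Both statements also hold for $D^*$ and random tables, under the hypothesis of Theorem 2.

*Proof.* Given a counter machine, output 1 until it halts and $1/b$ afterwards. The resulting table is pathological if the machine halts, and reliable otherwise. Exchanging the two outputs gives the opposite reduction. This proves (a).

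Suppose that a bound as in (b) existed. Use the first reduction, and choose $q\ge7$ with $d_q$ beyond the bound. A machine still running at step $q$ gives $D(G,P,d_q)>0.99$, so it could never halt. This would decide the halting problem. ∎

## IV A NETWORK THAT COUNTS

Both theorems rest on one simulation lemma.

### A. Gates and runs

For $x,y\in[0,1]$, let $x\vee y$ stand for any number satisfying
$$\sqrt{x^2+y^2-x^2y^2}\ \le\ x\vee y\ \le\ x+y-xy.\tag{1}$$
Put $\neg x=1-x$, and let $x\wedge y$ be any value of $\neg(\neg x\vee\neg y)$. Theorem 1 needs only the right-hand endpoint in (1). The extra latitude is for Theorem 2. We have
$$\max(x,y)\le x\vee y\le x+y,\qquad xy\le x\wedge y\le xy\,(2-\max(x,y))\le\min(x,y,2xy).\tag{2}$$
For the upper bound on $z=x\wedge y$, note that (1) gives $z\le\min(x,y)$ and $z(2-z)\le x(2-x)y(2-y)$.

In a formula, $x^N$ denotes a conjunction of $N$ copies of $x$. Its value lies between the ordinary $N$th powers of $x$ and $2x$. We also use the restoring formula $\sigma(x)=(x\wedge x)\vee(x\wedge x)$. If $x$ is within $e$ of 0 or 1, then $\sigma(x)$ is within $8e^2$ of the same number.

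A *network* has finitely many variables. Each variable $x$ has an update formula $\Phi_x$ in the variables and two inputs $u,\pi$. We allow a variable or input to have several values at once, and each occurrence in a formula may read any of them. An inequality about a variable is asserted for all its values.

Given $\eta>0$ and a positive integer $E$, put $\varepsilon_t=2^{-(t+E)^2}$. A *run* assigns values in $[0,1]$ at times $t=0,1,\dots$, subject to three conditions.

1. Every variable is at most $\varepsilon_0$ at time 0.
2. Each value of $x$ at time $t+1$ is at most $\varepsilon_t$ above some value of $\Phi_x$ at time $t$. For $t\ge1$, it is also at most $\varepsilon_t$ below one.
3. Always $\eta\le u\le1-\eta$. Also $\pi\ge1/2$ at time 1, and $\pi\le\varepsilon_t$ at all times $t\ge3$.

**Lemma 1.** Given a rational $\eta>0$, a program, and finitely many properties $\Omega$ of its set of zero counters, one can compute integers $K\ge 2$ and $E_0$, and for every $E\ge E_0$ a network, with the following behavior. Put $\tau_q=EK^{12q+4}$. Each $\Omega$ has a variable, its *latch*, which in every run is within $2^{-t-E}$ of the truth value of $\Omega$ at step $q$ when $t=\tau_q-1$. If the truth values at steps $q$ and $q+1$ agree, this holds for all $t\in[\tau_q-1,\tau_{q+1}]$.

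The rest of this section proves the lemma.

### B. Registers and timers

By (2), conjoining enough copies of $u$ gives a formula $u_0$ with $2^{1-B}\le u_0\le2^{-6}$, for an integer $B$ computable from $\eta$. Set
$$K=100B,\quad t_n=EK^n,\quad \alpha_n=2^{-Bt_n+\sqrt{t_n}},\quad \beta_n=2^{-4t_n-\sqrt{t_n}},\quad \delta(t)=2^{-t-E}.$$
All estimates below hold once $E$ exceeds a bound computable from $B$, the program and the properties $\Omega$.

For $k\ge12$, *tick* $k$ is the interval $[t_k,t_{k+1}]$. During tick $k$ we use only indices in the range
$$k-12\le n\le 3k/2+35.$$
During the start-up period $[0,t_{12}]$ we use the range for $k=12$. In these ranges $t\le K^{13}t_n$ and $t_n\le K^{53}(t+E)^2/E$. Within tick $k$ we also have $t_n\le K^{35}t_k^2/E$. Consequently
$$\varepsilon_t\le\frac{\alpha_n}{100(t+2)^2}\le\frac{\beta_n}{100},\qquad\text{and within tick }k,\quad 2^{-t_k^2}\le\frac{\beta_n}{4}.\tag{3}$$

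Apart from the latches, there are two kinds of variable:
$$\text{registers: } x\leftarrow(\kappa\wedge x)\vee(\text{at most four sources}),\qquad \text{timers: } y\leftarrow(\kappa\wedge(y\vee y))\vee g.$$
Here $g$ is a register, the timer's *seed*. The *control* $\kappa$ is $\sigma$ applied to a formula in the timers.

A timer or latch is *on* if it is at least $1-\delta(t)$, and *off* if it is at most $\delta(t)$. Suppose that the on and off variables settle a formula with $N$ leaves, by the usual rules that one true input settles $\vee$ and one false input settles $\wedge$. By (2), its value is then within $N\delta(t)$ of its truth value. After $\sigma$ is applied, the error is at most $\delta(t)/100$. We accordingly call the control on or off.

At time $t$ we use the following terms.

- A register is *$n$-small* if it is at most $(t+1)\beta_n$, and *$n$-large* if it is at least $\alpha_n/(t+1)$.
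- A source is *$n$-small* if it is at most $\beta_n/10$, and *$n$-large* if it is at least $2\alpha_n$.
- A timer is *$n$-late* if it is at most $3^t2^{-4t_n}$.

Smallness and lateness for $n$ imply the same for every lower index.

There are two kinds of source. The first is a power $g^{K^j}$ of a register, with $1\le j\le17$. *This source is $n$-small if $g$ is $(n-j)$-small, and $n$-large if $g$ is $(n-j)$-large.* Indeed, $K^jt_{n-j}=t_n$ and $K^j\sqrt{t_{n-j}}\ge2\sqrt{t_n}$. The spare factor $2^{\sqrt{t_n}}$ exceeds $10(2t+2)^{K^{17}}$.

The second kind is an *injection* $\pi\wedge u_0^{t_N}$, with $N=12$ or $18$. It is always $N$-small, and it is $N$-large at time 1. From time 3 on, it is $n$-small for every $n$ in range, by (3).

We need four rules.

**Persistence.** An $n$-small register whose sources are $n$-small is $n$-small at the next time. An $n$-late timer whose seed is $n$-small is $n$-late at the next time. An $n$-late timer is off while $t\le t_n$.

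To see this, note that the register gains at most $0.41\beta_n$ in a step. The timer becomes at most $2y+2^{-4t_n}$. For $t\le t_n$ we have $3^t2^{-4t_n}\le2^{-2t_n}\le\delta(t)$.

**Holding.** For $t\ge1$, a register is $n$-large at time $t+1$ if at time $t$ it has an $n$-large source, or if it is itself $n$-large and its control is on.

The first case is immediate from (3). In the second case the new value is at least $(1-\delta(t))\alpha_n/(t+1)-\varepsilon_t\ge\alpha_n/(t+2)$.

**Flushing.** Suppose that for $t_k$ consecutive steps within tick $k$ a variable's control is off, and its sources or seed are $n$-small. Then it becomes $n$-small if it is a register, and $n$-late if it is a timer.

At each such step the old value is multiplied by at most $2^{-t_k}$. At most $0.41\beta_n$ is added to a register, and at most $2^{-4t_n}$ to a timer. Now apply (3).

**Firing.** If a timer's seed is $k$-large at time $t_k$, and its control is on from $t_k$ to $t^*$, then the timer is on from $t_{k+1}/4$ to $t^*$.

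After one step the timer is at least $\alpha_k/(2t_k+2)\ge2^{-Bt_k}$. By (1), $y\vee y\ge y\sqrt{2-y^2}$. Together with (3), this multiplies our lower bound by at least $1.08$ per step until it reaches $0.9$. That happens at a time $t'\le11Bt_k$. Afterwards $e=1-y$ satisfies
$$e(t+1)\le2e(t)^2+\delta(t)/50\le e(t)/5+\delta(t)/50.$$
Thus the ratio $e/\delta$ is at each step multiplied by at most $2/5$ and increased by at most $1/25$. It is below 1 from time $2t'+E\le t_{k+1}/4$ on.

### C. The clock

Take twelve registers $g_n$ and twelve timers $z_n$, with subscripts read modulo 12:
$$\kappa_n=\sigma(\neg z_{n+2}),\qquad g_n\leftarrow(\kappa_n\wedge g_n)\vee g_{n-1}^K,\qquad z_n\leftarrow(\kappa_n\wedge(z_n\vee z_n))\vee g_n.$$
Give $g_{12}$ an injection with $N=12$. We claim that the following holds at time $t_k$, for every $k\ge12$.

> $g_n$ is $n$-small for $k-2\le n\le k+9$. For $k\le n\le k+9$, $g_n$ is also $n$-large and $z_n$ is $n$-late.

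Throughout start-up, persistence keeps $g_n$ $n$-small and $z_n$ $n$-late for $12\le n\le23$. So all the $z_n$ are off and all the $\kappa_n$ are on. The injection and the holding rule make $g_{12},g_{13},\dots$ large in turn. This proves the claim for $k=12$.

Assume the claim at $t_k$. Its smallness and lateness assertions persist during tick $k$, since the source $g_{k+9}^K$ of $g_{k-2}$ is even $(k+10)$-small. Hence $z_{k+1},\dots,z_{k+9}$ are off, and $\kappa_{k-1},\dots,\kappa_{k+7}$ are on. By holding, $g_k$ stays $k$-large, and its successors through $g_{k+10}$ stay or become large with their own indices.

By firing, $z_k$ is on from $t_{k+1}/4$. This turns $\kappa_{k+10}$ off. Flushing $g_{k+10}$ and then $z_{k+10}$ makes them $(k+10)$-small and $(k+10)$-late by time $t_{k+1}/2$. The claim follows at $t_{k+1}$.

Since $\kappa_k$ is on during both ticks $k$ and $k+1$, the timer $z_k$ stays on until $t_{k+2}$. Define *round* $q$ to be $[t_k,t_{k+12}]$, where $k=12q$. In this round, for $1\le j\le6$,
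$$z_j\text{ is on in }[t_{k+j+1}/2,\ t_{k+j+2}],\text{ and off outside }(t_{k+j},\ t_{k+j+3}/2).\tag{4}$$

### D. The counters

Each counter has a register $x$, three candidate registers $v_{-1},v_0,v_1$, and a timer $y$. The timer will be on when the counter is zero. Let $\Gamma_\Delta$ be a Boolean formula, in the timers $y$ of all the counters, saying that the program changes this counter by $\Delta$. The updates are
$$\begin{aligned}
x&\leftarrow\big(\sigma(\neg z_2)\wedge x\big)\vee v_{-1}^K\vee v_0^K\vee v_1^K,\\
v_\Delta&\leftarrow\big(\sigma((z_1\vee z_2\vee z_3)\wedge\Gamma_\Delta)\wedge v_\Delta\big)\vee x^{K^{11+6\Delta}},\\
y&\leftarrow\big(\sigma(\neg z_6)\wedge(y\vee y)\big)\vee x.
\end{aligned}$$
Give $x$ an injection with $N=12+6m$, where $m$ is the counter's initial value.

Let $k=12q$, let $m$ now be the counter's value at step $q$, and put $N=k+6m$. We claim that the following holds at time $t_k$.

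> $x$ is $N$-small and $N$-large, each $v_\Delta$ is $(N+11+6\Delta)$-small, and $y$ is $N$-late.

For $q=1$ this follows from the injection, persistence and holding. Assume it for all counters at round $q$. Let $\Delta^*$ be the prescribed change, and put $N'=N+12+6\Delta^*$. Since $m\le q$, all the indices below lie in $[k,3k/2+35]$, and so are in range. Each smallness or lateness assertion persists to the end of the round, because the assertions about its sources or seed do.

*The test.* If $m=0$, then (4) and firing show that $y$ is on throughout $[t_{k+1},t_{k+6}]$. If $m\ge1$, then $N\ge k+6$, so $y$ is off throughout that interval. All the formulas $\Gamma_\Delta$ are therefore settled correctly there.

*The new lower bound.* The control of $x$ is on until $t_{k+2}$. Hence $v_{\Delta^*}$ is $(N'-1)$-large at that time. By (4), the control of $v_{\Delta^*}$ is on throughout $[t_{k+2},t_{k+5}]$. Thus $x$ is $N'$-large at $t_{k+5}$. Its own control is on again by then, and holds it for the rest of the round.

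*The new upper bound.* During tick $k+3$, the controls of $x$ and of the two wrong candidates are off. Suppose that $x$ is $M$-small. Flushing the wrong candidates makes them $(M+5)$-small. Flushing $x$ then makes it $\min(N',M+6)$-small. Start from $M=N$ and do this three times, which fits within the tick. Since $N'\le N+18$, the register $x$ becomes $N'$-small.

*Resetting.* During tick $k+7$, the controls of $y$ and of all three candidates are off. Flushing makes $y$ $N'$-late and each $v_\Delta$ $(N'+11+6\Delta)$-small.

Since $N'=k+12+6(m+\Delta^*)$, this proves the claim for round $q+1$.

### E. The latches

Write $\Omega$ as a formula in the timers $y$, and put
$$A\leftarrow\sigma\big((A\wedge\neg z_2)\vee(z_2\wedge\Omega)\vee(A\wedge\Omega)\big).$$
The latch starts off. When the formula inside $\sigma$ is settled, the new value of $A$ has error at most $\delta(t)/100+\varepsilon_t\le\delta(t+1)$.

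While $z_2$ is off, $A$ keeps its state. Whenever $z_2$ is not off, $\Omega$ is settled correctly, by (4) and the test above. If $A$ already agrees with $\Omega$, it keeps its state whatever $z_2$ does. In any case it takes the value of $\Omega$ by time $t_{k+3}+1$, since $z_2$ is on at $t_{k+3}$. This proves Lemma 1. ∎

## V PROOFS OF PROPOSITION 1 AND THEOREM 1

### A. Thresholds

Fix the parity of $d$ and a threshold $j\in\{1,\dots,r\}$. The *height* of a node is its distance from the search horizon. In this section, the *value* of a type at height $n$ is the probability that its backed-up score is at least $j$. By independence, values $p_i$ of the children give $\prod p_i$ at a min node and $1-\prod(1-p_i)$ at a max node.

Let $\top$ and $\bot$ denote the types, for either player, whose trees are entirely "+" and entirely "−". By monotonicity, every value lies between theirs. On max levels their values evolve by
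$$\psi(x)=1-(1-x^b)^b.$$
It is known that $\psi(x)<x$ on $(0,w)$ and $\psi(x)>x$ on $(w,1)$ [16]. For even $d$, the value of $\top$ therefore tends to 1 or 0 according as $a_j$ is above or below $w$. The same holds for $\bot$ and $c_j$.

For odd $d$, one preliminary level replaces the critical number $w$ by $1-w$. This case mirrors the even one, since $a_{r+1-j}=1-c_j$ and $c_{r+1-j}=1-a_j$.

Call the threshold *dead* if $\top$ and $\bot$ have the same limit. Call it *live* if their limits are 1 and 0 respectively. If $P$ is blunt, every threshold is dead. All children of the root then receive the same score with probability tending to 1. This proves Proposition 1.

Now let $P$ be sharp. For each parity some threshold is live. Every other threshold is live or dead, since $a_j$ and $c_j$ both decrease with $j$.

Say that convergence is *rapid* if the error at height $n$ is at most
$$\theta(n)=C\,2^{-2^{n/C}}$$
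for some integer $C$, which we enlarge as needed. If $e(n)\to0$ and $e(n+2)\le C'(e(n)^2+\theta(n))$, then induction shows that $e$ tends to 0 rapidly. The values of $\top$ and $\bot$ converge rapidly, because $\psi(x)\le bx^2$ and $1-\psi(x)\le b^2(1-x)^2$.

### B. Gates and inputs

Consider a live threshold. Write $\max(\cdots)$ or $\min(\cdots)$ for a type with the listed successors, the last entry being repeated zero or more times to fill $b$ places. For max types $X,Y$ define
$$\begin{aligned}
X\vee Y&=\max(\min(X,\top),\min(Y,\top),\bot),\\
X\wedge Y&=\max(\min(X,Y,\top),\bot),\\
\operatorname{copy}X&=\max(\min(X,\top),\bot).
\end{aligned}$$
Signs combine by the corresponding Boolean operations. Up to the errors of $\top$ and $\bot$, values combine as $x+y-xy$, $xy$ and $x$.

Padding with copies turns any formula without negations into a piece of tree of depth exactly $L$, for every sufficiently large even $L$. If its inputs are at height $n$, it computes the formula with error at most $b^L\theta(n)$.

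Next define three recursive types:
$$U=\operatorname{copy}U\ \ (\text{sign }-),\qquad R=R\vee R\ \ (\text{sign }-),\qquad Q=Q\wedge Q\ \ (\text{sign }+).$$
At a min level, the value of $U$ is multiplied by the $(b-1)$st power of the value of $\top$. At a max level, its complement is multiplied by the $(b-1)$st power of the complement of the value of $\bot$. These factors are positive and converge rapidly to 1. Since $0<c_j<1$, the value of $U$ stays in $[\eta,1-\eta]$ for some rational $\eta>0$.

The same product bounds keep $R$ away from 0 and $Q$ away from 1. Let $e$ be either the value of $Q$ or the complement of the value of $R$. Then $\limsup e<1$ and $e(n+2)\le e(n)^2+O(\theta(n))$. Hence $R\to1$ and $Q\to0$, both rapidly.

For even $\ell$, let $R^{[\ell]}$ be the complete tree of depth $\ell$ with $R$ at every leaf. Define $Q^{[\ell]}$ likewise. Down to depth $\ell$, these trees have the same signs as $\bot$ and $\top$ respectively. Their values at height $n$ therefore satisfy
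$$\begin{aligned}
&R^{[\ell]}\le\theta(n),&&Q^{[\ell]}\ge1-\theta(n)&&(2\le n\le\ell),\\
&R^{[\ell]}\ge1-b^\ell\theta(n-\ell),&&Q^{[\ell]}\le b^\ell\theta(n-\ell)&&(n\ge\ell+2).
\end{aligned}\tag{5}$$

Choose $C$ and $\eta$ to serve both parities and all thresholds. Every value is monotone in $a_j$ and $c_j$, so these constants can also be chosen to serve a neighborhood of $P$. The algorithm uses no other information about the entries of $P$.

### C. The table

Apply Lemma 1 with a latch $A$ for "$\omega=0$" and a latch $A'$ for "$\omega\ne1$". Fix a large $E$, and then a large even $L$.

For each network variable $x$, introduce two max types $[x]$ and $[\neg x]$. The type $[x]$ is the piece of depth $L$ for the formula $s\wedge\Phi_x$, where $s$ is a new start signal. The type $[\neg x]$ is the piece for $\neg(s\wedge\Phi_x)$. In both formulas, push the negations down to the variables and inputs, and substitute the corresponding types. For the inputs use
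$$[u]=[\neg u]=U,\quad[s]=R^{[2L]},\quad[\neg s]=Q^{[2L]},\quad[\pi]=Q^{[4L]},\quad[\neg\pi]=R^{[4L]}.$$
Give every $[x]$ the sign "−" and every $[\neg x]$ the sign "+". This is consistent, because $[s]$ is "−" and $[\neg s]$ is "+". The signs of the intermediate types follow by the Boolean rules.

Given $d$, let $\rho$ be the remainder of $d-2$ modulo $L$. Let time $t$ correspond to height $\rho+(t+2)L$. The two values of a variable or input $x$ are the value of $[x]$ and one minus the value of $[\neg x]$.

We check that these values form a run. By (5):

- $s$ is nearly 0 at time $-1$, so every variable is nearly 0 at time 0;
- $s$ is nearly 1 at every time $t\ge1$;
- $\pi$ is nearly 1 at time 1, and nearly 0 at every time $t\ge3$.

Also $s\wedge\Phi_x\le\Phi_x$ at all times. Each error in conditions 1–3 at time $t$, including the padding error, is at most
$$2b^{4L}\,\theta\big(L\max(1,t-2)\big).$$
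For a computable choice of $L$, this is at most $\varepsilon_t$ for all $t\ge0$. Thus Lemma 1 applies at every live threshold.

Let the root have one "+" child $\min([\neg A],\top)$ and $b-1$ "−" children $\min([A'],\top)$. Put $d_q=L(\tau_q+2)$. In a search of depth $d$, the latches are read at time $t=\lfloor(d-2)/L\rfloor-2$. For $d=d_q$ this is $\tau_q-1$.

For the depths specified in Theorem 1, the following holds at every live threshold, with high probability.

- If $\omega_q=1$, only the "+" child reaches the threshold.
- If $\omega_q=0$, only the "−" children reach it.
- If $\omega_q=1/b$, all the children reach it.

At each dead threshold, all the children are on the same side with high probability. So the decision is correct in the first case and wrong in the second. In the third case all the scores are equal, and the decision is uniformly random.

The total exceptional probability is at most $rb\,(2^{-t-E}+b\theta(d-2))$. This is at most $2^{-q}$ when $E$ and $L$ are large enough. ∎

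## VI PROOF OF THEOREM 2

We run the same network on different quantities. A *channel* is a pair $X=(X_0,X_1)$ of max types. Let $\mu_0,\mu_1$ be the laws of the tip evaluations below them, at height $n$. The *value* of the channel is $1-Z$, where $Z=\sum\sqrt{\mu_0\mu_1}$.

### A. Gates

Define
$$\begin{aligned}
(X\vee Y)_i&=\max(\min(X_i,Y_i,\top),\top),\\
(X\wedge Y)_i&=\max(\min(X_a,Y_{a\oplus i},\top),\top),\\
(\operatorname{copy}X)_i&=\max(\min(X_i,\top),\top),
\end{aligned}$$
where $a$ is a fair bit drawn at the min node. We apply $\vee$ and $\wedge$ only to channels whose two types are both "+". All three outputs have this property.

The padding has the same law for $i=0$ and $i=1$, so it causes no error. Copying preserves the value. The coefficient $Z$ multiplies under $\vee$, which gives the value $x+y-xy$.

For $\wedge$ we use inequalities familiar from polar coding [3, 7]. Put $\gamma=(\mu_0-\mu_1)/(\mu_0+\mu_1)$ and $\zeta=\sqrt{1-\gamma^2}$. Then $Z$ is the mean of $\zeta$ under $(\mu_0+\mu_1)/2$. For $X\wedge Y$, this mixture is the product of the two input mixtures, and $\gamma=\gamma_X\gamma_Y$. Hence
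$$\zeta=\sqrt{\zeta_X^2+\zeta_Y^2-\zeta_X^2\zeta_Y^2}.$$
This is at most $\zeta_X+\zeta_Y-\zeta_X\zeta_Y$, and it is convex in each argument. By independence and Jensen's inequality, $Z$ is an allowed value of $Z_X\vee Z_Y$ in (1). So both gates satisfy the requirements of Section IV.

### B. Inputs

Let $Z_0=\sum\sqrt{fh}$, which lies in $(0,1)$. The channel $(\bot,\top)$ has value $1-Z_0^{b^n}$, which tends rapidly to 1.

Define $V_i=\max(\min(V_i,\top),\bot)$, with $V_0$ of sign "−" and $V_1$ of sign "+". Their trees differ at exactly one node on each level. Thus $U=\operatorname{copy}V$ has the constant value $1-Z_0$ at heights $n\ge2$.

We also need a channel $Q$, with $Q_0$ of sign "−" and $Q_1$ of sign "+", whose value tends rapidly to 0. For a pair of laws, let $\chi$ be the larger of the two divergences
$$\sum(\mu_0-\mu_1)^2/\mu_0,\qquad \sum(\mu_0-\mu_1)^2/\mu_1.$$
The value of a channel is at most $\chi$. We use two kinds of layer, each of depth two and each applied to a channel $X$ with signs $(-,+)$.

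A *hiding layer* consists of two levels of Nau's tree $G(1,b-1)$, with the moves shuffled. A "−" max node has only "−" children, while a "+" max node has one "+" child in a uniformly random position. Min nodes are dual, and the bottom nodes have type $X_0$ or $X_1$ according to sign.

At the max level, the likelihood ratio of "+" to "−" is an average of $b$ independent ratios. So one divergence is divided by $b$, and by convexity the other does not increase. At the min level the roles are exchanged. Each hiding layer therefore divides $\chi$ by at least $b$.

In a *parity layer*, the output type $i$ draws a fair bit $a$, puts $a'=a\oplus i$, and has the successor list
$$\max\big(\min(X_a,X_{1-a'},\top),\ \min(X_{1-a},X_{a'},\top),\ \bot\big).$$
Its sign is "+" exactly when $i=1$.

Put $\nu_a=\mu_a\otimes\mu_{1-a}$. Both divergences between $\nu_0$ and $\nu_1$ are at most $(1+\chi)^2-1$. Apart from padding and order, output law $i$ is the average of $\nu_a\otimes\nu_{a\oplus i}$ over $a$. The two output laws differ by $\frac12(\nu_0-\nu_1)^{\otimes2}$, and law $i$ is at least $\frac12\nu_0\otimes\nu_i$. The new value of $\chi$ is therefore at most $\frac12\chi^2(2+\chi)^2$.

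Let $Q$ consist of $J$ hiding layers above one parity layer, whose input is $Q$ again. At heights $n<2J+2$ we have
$$\chi(n)\le\chi_0:=(\max f/\min f)^{b^2}.$$
Indeed, an incomplete parity layer has at most $b^2$ tips, and no hiding level increases $\chi$. Choose $J$ with $b^J\ge\chi_0(2+\chi_0)^2$. By induction,
$$\chi(n+2J+2)\le\chi(n)^2/(2\chi_0).$$
So $\chi/(2\chi_0)$ starts at most $1/2$ and is squared in each cycle. The convergence is rapid.

Now let $R^{[\ell]}$ consist of $\ell/2+1$ copy gates above $(\bot,\top)$. Let $Q^{[\ell]}$ be one copy gate above the pair of complete trees of depth $\ell-2$, the first with $Q_0$ at every leaf and the second with $Q_1$. These channels have both signs "+", and they satisfy (5) for a suitable $C$. All constants depend only on bounds for $Z_0$ and $\max f/\min f$. They can thus be chosen for a neighborhood of $P$.

### C. The table

Build channels $[x]$ and $[\neg x]$ as in Section V.C, now giving all their types the sign "+". The same verification shows that their values form a run. Use one latch $A$, for "$\omega=1$".

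Give the root's "+" child the type $\min(Q_1,[A]_1,\top)$, and place it uniformly at random. Give each other child the type $\min(Q_0,[A]_0,\top)$, which is "−". The two laws for a child have coefficient $Z=Z_QZ_{[A]}$.

If $A$ is on, then $Z\le\delta(t)$. The likelihood-ratio test misjudges each child with probability at most $Z$. Hence $D^*\ge1-b\delta(t)$.

If $A$ is off, the two laws have total variation distance at most
$$\sqrt{2(1-Z)}\le\sqrt{2(\delta(t)+\theta(d-2))}.$$
Wherever the "+" child is placed, the law of all the evaluations is within this distance of the law for $b$ "−" children. So $D^*$ exceeds $1/b$ by at most this amount.

For large $E$ and $L$, both errors are at most $2^{-q}$ at the required depths. ∎

## VII CONCLUSIONS

Nau anticipated that irregular trees would be much harder to analyze than his regular ones. For sharp evaluation functions the obstacle is undecidability, and it is already present in binary trees whose true values are listed in a finite table. Any computable sufficient condition for pathology, or for reliability, must miss some cases.

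The results also limit what experiments can establish. By Corollary 1(b), search can be nearly perfect at depths exceeding any computable bound in the number of types, and still end in guessing.

Our trees are artificial, they depend on a neighborhood of the error distribution, and their evaluation errors are independent. We draw no conclusion about chess or any other particular game. It remains open how few types suffice for undecidability, and which natural classes of tables admit a decision procedure.
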